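\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Mc}{\mathcal M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Multi-task Reinforcement Learning\\ Below the Identification Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amani, Pahwa, Braverman and Yang study $N$ agents who are handed unlabeled tasks from a pool of $M$ linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$, with optimal values more than $c$ apart. Their agents identify a task before they share what they know about it. We ask whether the pool can still be solved when no agent plays long enough to identify its task. It can, and we determine the price. If each assignment of a task lasts $K\ge 4M$ episodes, the number of assignments needed to find $\epsilon$-optimal policies for all tasks is
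\[
\exp\Big(\Theta\Big(M\log\Big(1+\frac{H^2}{c^2KM}\Big)\Big)\Big),
\]
up to a factor polynomial in $d,H,1/c,1/\epsilon$. The exponent is tight up to absolute constants when $M\le H/(36c)$ and $\epsilon\le c/8$. In this range, if $N$ lies between a fixed polynomial and $e^M$, the optimal number of episodes per agent is $\Theta(H^2/(c^2\log N))$. This is independent of $d$, $M$ and $\epsilon$. It is also a factor $\log N$ less than an agent needs to recognize its task when the whole pool is known. As $N\to\infty$, the optimal number falls to exactly $M$.
\end{abstract}

\section{Introduction}

Systems that learn from many users or devices often have a large supply of agents and little time with each. When the agents face different tasks and the task labels are hidden, the usual approach to reinforcement learning (RL) is to identify first and to pool afterwards \citep{brunskill2013,guo2015}. Each agent must then play long enough to classify its own task, however many other agents there are.

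\citet{amani2023} follow this approach for linear MDPs. They assume that the optimal values of any two tasks differ by more than $c$. In their algorithm, DistMT-LSVI, an agent estimates the optimal value of its task and a server uses this number as a label. They bound the cost per agent by $\tilde O(d^3H^6(\epsilon^{-2}+c^{-2})M/N)$ episodes. Every agent must complete at least one round, so the gain stops once $N$ is about $M\log M$. From then on each agent still spends $\tilde\Theta(d^3H^6/c^2)$ episodes on identification. No method of identification can make this cost negligible: telling two adjacent tasks apart can take $\Omega(H^2/c^2)$ episodes even when both are known.

The stated goal of that work, however, is a table with a good policy for each task. Such a table need not say which agent had which task. We therefore ask how few episodes per agent suffice to build the table when agents are plentiful. There are two obstacles. First, no single policy need separate the tasks. If task $m$ pays $mc$ for action $m$ and nothing otherwise, then under any one policy some two tasks have values within $O(c/M)$. Second, the informative policies must be found by exploring in $d$ dimensions, while each agent plays far fewer than $d$ episodes and its data cannot be labeled.

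We answer the question with an algorithm, PairTest, and a matching lower bound. The two together give three regimes for the optimal number of episodes per agent (Corollary~\ref{cor}):
\[
\underbrace{\Theta\Big(\frac{H^2}{c^2\log N}\Big)}_{\mathrm{poly}\ \le\ N\ \le\ e^M},\qquad
\underbrace{\Theta\Big(M+\frac{H^2}{c^2M}N^{-\Theta(1/M)}\Big)}_{N\ \ge\ \max\{\mathrm{poly},\,e^M\}},\qquad
\underbrace{\vphantom{\Big(}M}_{N\to\infty}.
\]
In particular, when $M$ is at least logarithmic in the problem size, polynomially many agents can solve every task although none of them can recognize its own. This depends on the particular assumption of \citet{amani2023}. If every two tasks merely differ by $c$ under \emph{some} policy, the same saving requires superpolynomially many agents (Theorem~\ref{thm:weak}).

Our results concern numbers of episodes. We do not claim that the server's computation is efficient.

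\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for standard basis vectors, and $\TV$ for total variation distance. Logarithms are natural. The letter $C$ denotes absolute constants that may change between statements. The symbols $O,\Omega,\Theta$ hide only absolute constants, and a tilde also hides logarithms.

\section{Problem formulation}

\paragraph{Tasks, policies and values.} A task $\Mc$ is an episodic MDP with horizon $H\ge2$, initial state $s_0$, transitions $\mathbb P_h$ and rewards $r_h\in[0,1]$. All tasks have the same state and action spaces, which may be infinite. We write $V^\pi_{\Mc}\in[0,H]$ for the expected return of a policy $\pi$ from $s_0$, and $V^*_{\Mc}$ for its maximum. A policy is $\epsilon$-optimal if $V^\pi_\Mc\ge V^*_\Mc-\epsilon$. A \emph{pool} is a tuple $\mathcal P=(\Mc_1,\dots,\Mc_M)$ with $M\ge2$.

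\paragraph{Interaction protocol.} In every round, each of $N$ agents receives an independent, uniformly random task from the pool, without its label. It plays some number of episodes on that task, possibly zero, and may exchange messages with a server. An \emph{assignment} is a pair (agent, round) in which at least one episode is played. An \emph{$(n,K)$-protocol} uses at most $n$ assignments of at most $K$ episodes each. If agents take turns, it costs each agent at most $K\lceil n/N\rceil$ episodes.

\paragraph{Linear function approximation.} We use the two assumptions of \citet{amani2023}, the first with the usual normalization \citep{jin2020}.

\begin{assumption}[Linear MDPs]\label{as:lin}
There is a known map $\phi$ into $\R^d$ with $\|\phi(s,a)\|\le1$ such that every task satisfies $\mathbb P_h(\cdot|s,a)=\ip{\mu_h(\cdot)}{\phi(s,a)}$ and $r_h(s,a)=\ip{\eta_h}{\phi(s,a)}$. Here $\|\eta_h\|\le\sqrt d$, and $\|\int g\,d\mu_h\|\le\sqrt d$ whenever $|g|\le1$.
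\end{assumption}

As usual, the set of feature vectors at each state is compact and action selections are taken to be measurable.

\begin{assumption}[Task separability]\label{as:sep}
For a known $c>0$, we have $|V^*_{\Mc_m}-V^*_{\Mc_{m'}}|>c$ whenever $m\ne m'$.
\end{assumption}

A pool that satisfies both assumptions is \emph{admissible}. We number its tasks in increasing order of optimal value. Note that $H/c>M-1\ge M/2$.

\paragraph{Goal.} Given $\epsilon\in(0,1)$, the server must output a \emph{correct table} $(\hat\pi_1,\dots,\hat\pi_M)$, meaning that $\hat\pi_m$ is $\epsilon$-optimal for $\Mc_m$ for every $m$. Our bounds use the quantities
\[
\kappa=\frac{dH}{\min\{\epsilon,c\}},\qquad
\epsilon_0=\frac{\min\{\epsilon,c\}}4,\qquad
Y=\frac{H^2}{c^2K},\qquad
\Phi(K)=M\log\Big(1+\frac YM\Big).
\]
Thus $Y$ is the factor by which an assignment falls short of the identification threshold $H^2/c^2$. We always have $\Phi(K)\le Y$, and $\Phi(K)\ge Y/2$ when $Y\le M$.

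\section{Learning from Paired Tests}\label{sec:alg}

PairTest never labels an agent. It learns the average outcome, over the pool, of every experiment in a class that we call tests. These averages determine the individual tasks.

\paragraph{Policies.} Let $\psi_w(s)$ be the Euclidean projection of $w\in\R^d$ onto the convex hull of $\{\phi(s,a)\}_a$. The decision rule $w$ plays a random action whose mean feature is $\psi_w(s)$. Let $\Pi$ be the set of policies $(w_1,\dots,w_H)$ with $\|w_h\|\le H^2\sqrt d/\epsilon_0$.

\paragraph{Tests.} Put $k=\lfloor K/2\rfloor$. A \emph{test} lasts $k$ episodes and maintains a register $y\in\R^{k+1}$, indexed by $0,\dots,k$ and initially $e_0$. Each episode is specified by $H+1$ \emph{letters}:
\begin{itemize}
\item The first $H$ letters are the decision rules of a policy in $\Pi$.
\item The \emph{closing letter} is a pair of matrices $(J^0,J^1)$ whose columns have $\ell_1$ norm at most one. The agent flips a coin $B\in\{0,1\}$ whose mean is the episode's return divided by $H$, and replaces $y$ by $J^By$.
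\end{itemize}
Hence $\|y\|_1\le1$ throughout, and a test is a word $u$ of $L=k(H+1)$ letters. We write $u_{<\ell}$ and $u_{\le\ell}$ for its prefixes. Its outcome is the final value of $y_0$. Let $F_{\mathcal P}(u)$ be the expected outcome on a uniformly random task of $\mathcal P$. The \emph{idle test} $u^0$ uses a fixed policy and identity matrices, so its register stays at $e_0$.

\paragraph{Paired measurements.} After a word $v$ of at most $L$ letters has been run, define
\[
\xi(v)=\tfrac12\,y\otimes(1,R,f)\in\R^{(k+1)(d+2)} .
\]
Here $f$ is the feature of the step just played, and $R$ is $1/H$ times the reward of the earlier steps of the current episode. Between episodes we set $R=0$ and $f=0$. For words $v,v'$ of equal length, put
\[
X_{\mathcal P}(v)=M^{-1/2}\big(\E_{\Mc_m}\xi(v)\big)_{m\in[M]},\qquad
G_{\mathcal P}(v,v')=\ip{X_{\mathcal P}(v)}{X_{\mathcal P}(v')}.
\]
These vectors have dimension $D=M(k+1)(d+2)$ and norm at most one. For every test $u$,
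\begin{equation}\label{eq:FG}
F_{\mathcal P}(u)=4G_{\mathcal P}(u,u^0).
\end{equation}
One run of $v$ gives an unbiased estimate $Z(a)$ of $\E_\Mc\xi(va)$ for \emph{every} next letter $a$. For a decision rule, take $Z(w)=\frac12y\otimes(1,R^+,\psi_w(s))$, where $s$ is the current state and $R^+$ is $1/H$ times all the reward of the episode so far. For a closing letter, take $Z(J^0,J^1)=\frac12J^By\otimes(1,0,0)$. Suppose that an agent runs $v$ and then $v'$ in one assignment. This takes at most $2k\le K$ episodes, and the two runs are independent given the task. Therefore
\begin{equation}\label{eq:pair}
\E\ip{Z(a)}{Z'(a')}=G_{\mathcal P}(va,v'a')\qquad\text{for all }a,a'.
\end{equation}

Algorithm~\ref{alg} keeps the pools that agree with these measurements. As long as two of them disagree about some test, it adds that test to its list. The constant $C_0$ and the sample size $n_0$ are given in Lemmas~\ref{lem:iso} and~\ref{lem:est}.

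\begin{algorithm}[ht]
\caption{PairTest$(K,\epsilon,\delta)$ for the server}\label{alg}
\DontPrintSemicolon
\textbf{Set:} $\alpha=\epsilon_0e^{-C_0\Phi(K)}/(2MH)$, $\Gamma=6\sqrt{d(k+1)}$, $\lambda=(\alpha/(40L\Gamma^2))^2$\;
\textbf{Set:} $T=$ the least positive integer with $2^T>(1+(T+1)/\lambda)^{DL}$, and $\zeta=\lambda/(2T)$\;
\For{$t=0,\dots,T-1$}{
 \For{$i=0,\dots,t$ and $\ell\in[L]$}{
  In each of $n_0$ fresh assignments, an agent runs $u^i_{<\ell}$ and $u^t_{<\ell}$ and sends its observations\;
  Let $\hat G_{i,t,\ell}(a,a')$ be the average of $\ip{Z(a)}{Z'(a')}$\;
 }
 Let $\mathcal C_t$ be the set of admissible pools $\mathcal Q$ with $|G_{\mathcal Q}(u^i_{<\ell}a,u^j_{<\ell}a')-\hat G_{i,j,\ell}(a,a')|\le\zeta$ for all $i\le j\le t$ and all $\ell,a,a'$\;
 \eIf{some test $u$ and some $\mathcal Q,\mathcal Q'\in\mathcal C_t$ have $|F_{\mathcal Q}(u)-F_{\mathcal Q'}(u)|>\alpha$}{
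  $u^{t+1}=u$\;
 }{
  Pick any $\mathcal Q\in\mathcal C_t$, and \textbf{return} the best policy in $\Pi$ for each of its tasks, in order\label{line:ret}\;
 }
}
\end{algorithm}

If some $\mathcal C_t$ is empty, or the loop ends without returning, the server outputs an arbitrary table.

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:lin} and~\ref{as:sep} hold, and let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $K\ge4M$, PairTest outputs a correct table with probability at least $1-\delta$. It uses at most
\[
\kappa^{C}\exp\big(C\Phi(K)\big)\log(2/\delta)
\]
assignments of at most $K$ episodes each.
\item[(b)] For some finite $n$ that depends only on $d,H,M,c,\epsilon,\delta$, there is an $(n,M)$-protocol that outputs a correct table with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:up}}

Part (a) follows from five lemmas. Their proofs, and the proof of part (b), are in Appendix~\ref{app:up}. The first says that $\Pi$ is rich enough.

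\begin{lemma}\label{lem:pol}
Every task has an $(\epsilon_0/2)$-optimal policy in $\Pi$. There is also a finite set $\Pi_0\subset\Pi$, whose size depends only on $d,H,\epsilon_0$, that contains an $\epsilon_0$-optimal policy for every task.
\end{lemma}

Define $\dist(\Mc,\Mc')=\max_{\pi\in\Pi}|V^\pi_\Mc-V^\pi_{\Mc'}|$. Lemma~\ref{lem:pol} gives
\begin{equation}\label{eq:dist}
|V^*_\Mc-V^*_{\Mc'}|\le\dist(\Mc,\Mc')+\epsilon_0/2 .
\end{equation}
So a ball of radius $r$ contains only $O(1+r/c)$ tasks of an admissible pool, as if the tasks lay on a line. We use this to construct a test whose mean is exactly zero on all but one of the tasks of two pools. This is where the exponent $\Phi$ arises.

\begin{lemma}\label{lem:iso}
There is an absolute constant $C_0$ with the following property. Let $K\ge4M$, let $\mathcal P$ and $\mathcal Q$ be admissible, and suppose that some task of $\mathcal P$ is at distance more than $\epsilon_0$ from every task of $\mathcal Q$. Then some test $u$ satisfies
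\[
F_{\mathcal P}(u)-F_{\mathcal Q}(u)\ge\frac{\epsilon_0}{MH}e^{-C_0\Phi(K)}=2\alpha .
\]
\end{lemma}

This test depends on the unknown pool, so the server must predict all tests at once. The next lemma is what lets a short list of tests stand in for the rest.

\begin{lemma}\label{lem:dyn}
For every admissible $\mathcal P$ there are matrices $A_\ell(a)$ such that $X_{\mathcal P}(va)=A_\ell(a)X_{\mathcal P}(v)$ for all words $v$ of length $\ell-1$. Every product $A_\ell(a_\ell)\cdots A_j(a_j)$ of consecutive matrices has norm at most $\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:est}
Let $n_0=\lceil C\zeta^{-2}(d+k^2)\log(\kappa LT/(\zeta\delta))\rceil$. With probability at least $1-\delta$, the true pool belongs to every set $\mathcal C_t$ that the algorithm forms.
\end{lemma}

\begin{lemma}\label{lem:stop}
On the event of Lemma~\ref{lem:est}, the algorithm reaches Line~\ref{line:ret}.
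\end{lemma}

Lemma~\ref{lem:stop} is the reason for pairing. An approximate linear relation among the vectors $X_{\mathcal P}(v)$ can be read from their inner products. Once those are measured, every surviving pool must obey the same relation.

\paragraph{Correctness.} On the event of Lemma~\ref{lem:est}, the true pool $\mathcal P$ and the returned pool $\mathcal Q$ agree within $\alpha$ on every test. By Lemma~\ref{lem:iso}, each $\Mc_m$ is within distance $\epsilon_0$ of a task of $\mathcal Q$. By \eqref{eq:dist}, their optimal values differ by at most $3\epsilon_0/2<c/2$. This matching is therefore strictly order preserving, so it pairs the $m$th tasks of the two pools. Hence $\hat\pi_m$ loses at most $2\epsilon_0+\epsilon_0/2\le\epsilon$ in $\Mc_m$.

\paragraph{Number of assignments.} If $K>\max\{4M,\lceil H^2/c^2\rceil\}$, run the algorithm with this smaller value in place of $K$, for which $\Phi\le1$. Then $M,k,L,D,\Gamma\le\kappa^{C}$. Moreover $T=O(DL\log(DL/\lambda))$, so $1/\lambda$, $T$ and $1/\zeta$ are at most $\kappa^Ce^{C\Phi(K)}$. The algorithm uses at most $T^2Ln_0$ assignments, which proves part (a).

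\section{Lower Bounds}\label{sec:low}

The exponent in Theorem~\ref{thm:up}(a) and the length $M$ in Theorem~\ref{thm:up}(b) are both optimal, even for very small MDPs. The proofs for this section are in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
Let $d\ge3$, $2\le M\le H/(36c)$ and $\epsilon\le c/8$. There is a feature map on three states and two actions with the following property. If an $(n,K)$-protocol outputs a correct table with probability at least $2/3$ on every admissible pool, then
\[
K\ge M\qquad\text{and}\qquad n\ge C^{-1}\exp\big(\Phi(K)/C\big).
\]
\end{theorem}

Let $K^*(N)$ be the least $K$ such that, for every feature map, $N$ agents who each play at most $K$ episodes \emph{in total} can produce a correct table with probability at least $2/3$ on every admissible pool.

\begin{corollary}\label{cor}
There are absolute constants $a,a',C>0$ such that, for the parameters of Theorem~\ref{thm:low} and all $N\ge\kappa^C$,
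\[
\frac12\Big(M+\frac{H^2}{c^2M(N^{a'/M}-1)}\Big)\le K^*(N)\le5\Big(M+\frac{H^2}{c^2M(N^{a/M}-1)}\Big).
\]
In particular, $K^*(N)=\Theta(H^2/(c^2\log N))$ for $\kappa^C\le N\le e^M$. Also, $K^*(N)=M$ for all sufficiently large $N$.
\end{corollary}

In the pools used for Theorem~\ref{thm:low}, the observations from $K$ episodes of two adjacent tasks are within $O(Y^{-1/2})$ in total variation. For $K=K^*(N)$ and $\kappa^C\le N\le e^M$, this is $O((\log N)^{-1/2})$. The table is thus learned while no agent, even one that knows the pool, can tell its task from the next.

Finally, a natural weakening of Assumption~\ref{as:sep} does not permit this saving with polynomially many agents. Since optimal values may now coincide, we ask only for an unordered list of policies.

\begin{theorem}\label{thm:weak}
Replace Assumption~\ref{as:sep} by $\sup_\pi|V^\pi_{\Mc_m}-V^\pi_{\Mc_{m'}}|>c$ for $m\ne m'$. Let $r\ge2$, $M=2^{r-1}$, $d=2r+2$, $c\le H/12$ and $\epsilon\le c/r$. For some feature map, an $(n,K)$-protocol that, on every such pool and with probability at least $2/3$, lists $M$ policies including an $\epsilon$-optimal one for each task must have $n\ge\frac13(Y/96)^{r/2}$.
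\end{theorem}

For example, take $H=2$, $c=1/(18M)$, $\epsilon=c/r$ and $Y=\Theta(\log M)$. Then $\mathrm{poly}(M)$ assignments suffice under Assumption~\ref{as:sep}, while the weaker assumption requires $M^{\Omega(\log\log M)}$.

\section{Related Work}

\paragraph{Multi-task and distributed RL.} \citet{brunskill2013} and \citet{guo2015} cluster tabular tasks after exploring each one, so the cost per task grows with the number of state--action pairs. \citet{amani2023} replace this by a polynomial in $d$. \citet{kanakeri2025} combine clustering with policy optimization for linear quadratic control. All of these methods assign each agent to a cluster. \citet{barnea2026} trade the number of agents against the number of learning phases when all agents share one MDP.

\paragraph{Latent MDPs and mixtures of tasks.} In a latent MDP the hidden task is redrawn after every episode, and learning requires a number of episodes exponential in $M$ \citep{kwon2021,kwon2024}. Our outer loop, which tests a point of disagreement within a confidence set, is the one used by \citet{kwon2024}. \citet{chen2024} assume that transitions are separated at every state--action pair. They show that learning a policy for the mixture becomes tractable at roughly the horizon at which the hidden task can be decoded. Our objective and our separation condition are different, and in our setting the two thresholds come apart. \citet{kong2020} and \citet{kausik2023} use products of two independent samples from one task to estimate subspaces, for mixed linear regression and for offline mixtures of MDPs. We take the idea of paired samples from this line of work. Those methods use passive data and then cluster individual tasks.

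\paragraph{Mixtures of coins.} With a single fixed policy, our problem becomes that of learning a mixture of binomials. There the role of moments is well understood, including the need for order $M$ tosses per coin \citep{rabani2014,gordon2020} and the resolution $1/\sqrt{K\log n}$ \citep{vinayak2019}. \citet{qiao2022} obtain a similar logarithmic gain for Gaussian mixtures in constant dimension. Our lower bounds use this moment-matching method, and we do not claim the shape of the one-dimensional trade-off as new. Our contribution is that the same trade-off, with no logarithmic loss in the exponent, governs all value-separated linear MDPs, where the separating policies are many and unknown. Lemma~\ref{lem:iso} can be viewed as a quantitative form of identifiability from $2M-1$ grouped samples \citep{vandermeulen2019}.

\paragraph{Low-rank sequence models.} Maintaining a basis of prefixes and checking its one-letter extensions goes back to the learning of multiplicity automata \citep{beimel2000}. Noise-tolerant versions appear in \citet{mahajan2023} and \citet{liu2025}. Those algorithms use membership or conditional-sampling queries, which our agents do not have. The determinant argument in Lemma~\ref{lem:stop} is standard for linear bandits \citep{abbasi2011}.

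\section{Conclusion}

When optimal values are separated, agents can solve a pool of linear MDPs without identifying their tasks. With many agents, the optimal cost per agent does not depend on the dimension or on the accuracy. It decreases like $1/\log N$ up to $N=e^M$ and eventually equals $M$. We leave three questions open: \textit{1)} the polynomial $\kappa^C$ has a large degree, and we give no efficient implementation of the server; \textit{2)} each stage of PairTest runs in parallel, but the number of stages grows with $d$, so our bound on episodes per agent is not a bound on elapsed time; \textit{3)} for $M\le K<4M$ our upper bound shows only that finitely many assignments suffice.

\appendix
\section{Proofs of Section~\ref{sec:alg}}\label{app:up}

\subsection{Proof of Lemma~\ref{lem:pol}}

By Assumption~\ref{as:lin}, the optimal action values are $Q^*_h=\ip{\theta_h}{\phi}$, where $\theta_h=\eta_h+\int V^*_{h+1}d\mu_h$ has norm at most $H\sqrt d$. Take $w_h=H\theta_h/\epsilon_0$. Then $\psi_{w_h}(s)$ maximizes $\ip{\theta_h}{z}-\frac{\epsilon_0}{2H}\|z\|^2$ over the convex hull of the features at $s$. Since $\|z\|\le1$,
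\[
V^*_h(s)-\ip{\theta_h}{\psi_{w_h}(s)}\le\frac{\epsilon_0}{2H}\qquad\text{for every }s .
\]
The loss of a policy is the expected sum of these gaps along its trajectory, so here it is at most $\epsilon_0/2$.

Projection onto a convex set is $1$-Lipschitz. Moving $w_h$ by at most $\epsilon_0/(2H^2\sqrt d)$ therefore adds at most $\epsilon_0/(2H)$ to the gap. A net of this mesh for each $w_h$ gives $\Pi_0$. \qed

Values are continuous in $(w_1,\dots,w_H)$, as the formulas in Appendix~\ref{app:dyn} show. Hence all maxima over $\Pi$ are attained.

\subsection{Proof of Lemma~\ref{lem:iso}}

Let $\Mc$ be the task in the statement. Call the other $M-1$ tasks of $\mathcal P$ and the $M$ tasks of $\mathcal Q$ its \emph{rivals}. Number them so that their distances from $\Mc$ satisfy $r_1\le\dots\le r_{2M-1}$.

\paragraph{Distances.} We have $r_1\ge\epsilon_0$, by the hypothesis for rivals in $\mathcal Q$ and by \eqref{eq:dist} for rivals in $\mathcal P$. By \eqref{eq:dist} again, the optimal values of $\Mc$ and of the first $i$ rivals lie in an interval of length $2r_i+\epsilon_0$. Each pool has at most $(2r_i+\epsilon_0)/c+1$ optimal values in this interval. Thus $i+1\le4r_i/c+5/2$, and
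\begin{equation}\label{eq:growth}
r_i\ge ci/16\qquad\text{for }i\ge2 .
\end{equation}

\paragraph{The test.} Let $\pi_i\in\Pi$ attain $r_i$. The coin flipped after an episode of $\pi_i$ has some mean $p_i$ under $\Mc$ and some mean $q_i$ under rival $i$, with $|p_i-q_i|=r_i/H$. Fix positive integers $k_i$ with $\sum_ik_i\le k$. Lemma~\ref{lem:coin} gives functions $b_i:\{0,\dots,k_i\}\to[-1,1]$ with mean zero under $\mathrm{Bin}(k_i,q_i)$ and mean
\[
\beta_i\ge\max\{r_i/H,\ 1-e^{-x_i}\},\qquad x_i=\frac{k_ir_i^2}{2H^2},
\]
under $\mathrm{Bin}(k_i,p_i)$. Our test plays $\pi_i$ for $k_i$ episodes, counts the heads $S_i$ in that block, and outputs $\prod_ib_i(S_i)$.

This is a test in the sense of Section~\ref{sec:alg}. In all but the last episode of a block, use $J^0=I$ and $J^1e_j=e_{j+1}$, with $e_{k+1}=0$. In the last episode of block $i$, use $J^Be_j=b_i(j+B)e_0$, with $b_i$ extended by zero. Use identity matrices in any leftover episodes.

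The blocks are independent given the task. So the mean outcome is zero on every rival and is $\prod_i\beta_i$ on $\Mc$. Consequently
\[
F_{\mathcal P}(u)-F_{\mathcal Q}(u)=\frac1M\prod_i\beta_i\ge\frac{\epsilon_0}{MH}e^{-\Sigma},\qquad
\Sigma=\sum_{i=2}^{2M-1}\log\frac1{1-e^{-x_i}} .
\]

\paragraph{Block lengths.} It remains to choose the $k_i$ so that $\Sigma=O(\Phi(K))$. Put $Y'=H^2/(c^2k)$. Since $k\ge K/3$, we have $M\log(1+Y'/M)\le3\Phi(K)$. By \eqref{eq:growth}, $x_i\ge k_ii^2/(512kY')$ for $i\ge2$.

\emph{Case $Y'\ge M/16$.} Take $k_i=\lfloor k/(2M)\rfloor$. As $k\ge2M$, this is positive and at least $k/(4M)$. We use the inequalities $1/(1-e^{-x})\le1+1/x$ and $1+ab\le(1+a)(1+b)$, together with $\int_0^\infty\log(1+a^2/x^2)\,dx=\pi a$. They give
\[
\Sigma\le\sum_{i=1}^{2M}\log\Big(1+\frac{2048MY'}{i^2}\Big)
\le2M\log\Big(1+\frac{Y'}M\Big)+\pi\sqrt{2048}\,M .
\]
Both terms are $O(\Phi(K))$ because $Y'/M\ge1/16$.

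\emph{Case $Y'<M/16$.} Since $H/c>M/2$, we have $k=H^2/(c^2Y')>4M$. Take
\[
k_i=\Big\lceil\frac{k}{4Y'}\Big(1+\frac i{Y'}\Big)^{-3/2}\Big\rceil,\qquad\text{so that}\qquad
\sum_ik_i\le2M+\frac k4\int_0^\infty(1+z)^{-3/2}dz\le k .
\]
Then $x_i\ge g(i/Y')$ for $i\ge 2$, where $g(z)=z^2(1+z)^{-3/2}/2048$ is increasing. Hence
\[
\Sigma\le Y'\int_0^\infty\log\frac1{1-e^{-g(z)}}\,dz .
\]
The integrand is $O(\log(1/z))$ near zero and $e^{-\Omega(\sqrt z)}$ at infinity, so the integral is an absolute constant. Finally, $Y'\le2M\log(1+Y'/M)\le6\Phi(K)$. \qed

\subsection{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}

We take $A_\ell(a)$ block diagonal with one block per task, so it is enough to treat one task. Given the run so far, the conditional mean of $\xi(va)$ is a linear function of $\xi(v)$. A decision rule $w$ at step $h$ leaves the register unchanged and acts on the second tensor factor by
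\begin{align*}
(z,R,f)&\mapsto\big(z,\ 0,\ z\psi_w(s_0)\big)&&\text{if }h=1,\\
(z,R,f)&\mapsto\Big(z,\ R+\ip{\eta_{h-1}}{f}/H,\ \int\psi_w(s)\ip{\mu_{h-1}(ds)}{f}\Big)&&\text{if }h\ge2 .
\end{align*}
A closing letter acts by
\[
y\otimes(z,R,f)\mapsto\Big(zJ^0y+\big(R+\ip{\eta_H}{f}/H\big)(J^1-J^0)y\Big)\otimes(1,0,0).
\]
None of these maps depends on $v$, which proves the first claim.

For the norm bound, start just after step $h$ from an arbitrary vector $x=\sum_{i=0}^ke_i\otimes(z_i,R_i,f_i)$. By induction, after a later step $h'$ of the same episode, $f_i$ has become $\int g(s)\ip{\mu_h(ds)}{f_i}$. Here $g(s)$ is the expected feature at step $h'$ given $s_{h+1}=s$. Since $\|g\|\le1$, Assumption~\ref{as:lin} shows that this vector has norm at most $\sqrt d\|f_i\|$.

In the same way, the total amount added to $R_i$ at any time up to and including the closing letter has the form $\ip{\eta_h}{f_i}/H+\int g'(s)\ip{\mu_h(ds)}{f_i}$. Here $g'$ is an expected sum of later rewards divided by $H$, so $0\le g'\le1-1/H$. This amount is also at most $\sqrt d\|f_i\|$ in absolute value. Thus the norm stays at most $2\sqrt d\|x\|$ before the closing letter.

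The closing letter produces $y'\otimes(1,0,0)$ with
\[
\|y'\|_1\le\sum_i\big(|z_i|+2|R_i|+2\sqrt d\|f_i\|\big)\le3\sqrt{d(k+1)}\,\|x\| .
\]
From then on, each $e_i\otimes(1,0,0)$ is mapped to the mean of $y\otimes(1,R,f)$ in an actual run started with register $e_i$. This mean has norm at most $\sqrt3$. Hence the norm never exceeds $\sqrt3\|y'\|_1\le\Gamma\|x\|$. If the product starts between episodes, its first map ignores $R_i$ and $f_i$, and the same argument applies with $y'=\sum_iz_ie_i$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Fix $(i,t,\ell)$ and condition on all earlier data, which determine the two words. The $n_0$ random functions $(a,a')\mapsto\ip{Z(a)}{Z'(a')}$ are independent, and their mean is given by \eqref{eq:pair}. They are bounded by one and are $1$-Lipschitz in each letter, where closing letters carry the Frobenius norm.

Each set of letters has dimension at most $d+2(k+1)^2$ and radius at most $(\kappa L)^{C}$. It therefore has a $(\zeta/8)$-net of log-cardinality $O((d+k^2)\log(\kappa L/\zeta))$. By Hoeffding's inequality, with probability at least $1-\delta/(T^2L)$ the error is at most $\zeta/2$ at all pairs of net points. It is then at most $\zeta$ at all pairs of letters. A union bound over the at most $T^2L$ triples finishes the proof. \qed

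\subsection{Proof of Lemma~\ref{lem:stop}}

Write $X,G,A_\ell$ for the objects of the true pool $\mathcal P$. At stage $t$, define
\[
\Lambda_\ell=\lambda I+\sum_{i=0}^tX(u^i_{\le\ell})X(u^i_{\le\ell})^\top,\qquad\ell\in[L].
\]
These matrices are used only in the analysis. Call a test $u$ \emph{covered} if $X(u_{\le\ell})^\top\Lambda_\ell^{-1}X(u_{\le\ell})\le1$ for every $\ell$. We claim that
\begin{equation}\label{eq:cov}
|F_{\mathcal Q}(u)-F_{\mathcal P}(u)|\le\alpha/2\qquad\text{for every covered }u\text{ and every }\mathcal Q\in\mathcal C_t .
\end{equation}

\paragraph{Relations in the true pool.} Fix a covered $u$, and put
\[
\gamma_{\ell,i}=X(u^i_{\le\ell})^\top\Lambda_\ell^{-1}X(u_{\le\ell}),\qquad
\rho_\ell=X(u_{\le\ell})-\sum_i\gamma_{\ell,i}X(u^i_{\le\ell}).
\]
Then $\rho_\ell=\lambda\Lambda_\ell^{-1}X(u_{\le\ell})$, and
\[
\|\gamma_\ell\|^2+\|\rho_\ell\|^2/\lambda=X(u_{\le\ell})^\top\Lambda_\ell^{-1}X(u_{\le\ell})\le1 .
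\]
So $\|\gamma_\ell\|_1\le\sqrt T$ and $\|\rho_\ell\|\le\sqrt\lambda$. At $\ell=0$ all prefixes are empty, and we take $\gamma_0=e_0$ and $\rho_0=0$. Define
\[
\Delta_\ell=\sum_i\gamma_{\ell-1,i}X(u^i_{<\ell}u_\ell)-\sum_i\gamma_{\ell,i}X(u^i_{\le\ell}).
\]
Lemma~\ref{lem:dyn} gives
\begin{equation}\label{eq:rec}
\rho_\ell=A_\ell(u_\ell)\rho_{\ell-1}+\Delta_\ell ,
\end{equation}
and hence $\|\Delta_\ell\|\le2\Gamma\sqrt\lambda$.

\paragraph{Transfer to $\mathcal Q$.} Define $\tilde\rho_\ell$ and $\tilde\Delta_\ell$ by the same formulas, with $X_{\mathcal Q}$ in place of $X$ and with the \emph{same} coefficients $\gamma$. Every word appearing in $\Delta_\ell$ has the form $u^i_{<\ell}a$. Since $\mathcal P$ and $\mathcal Q$ both lie in $\mathcal C_t$, we have $|G_{\mathcal Q}-G|\le2\zeta$ on all pairs of such words. The coefficients in $\Delta_\ell$ have absolute sum at most $2\sqrt T$. Expanding the squared norms gives
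\[
\|\tilde\Delta_\ell\|^2\le\|\Delta_\ell\|^2+8\zeta T\le4\Gamma^2\lambda+4\lambda\le9\Gamma^2\lambda .
\]
The recursion \eqref{eq:rec} also holds for $\mathcal Q$ with its own matrices, and $\tilde\rho_0=0$. Unrolling it and applying Lemma~\ref{lem:dyn} to $\mathcal Q$ gives $\|\tilde\rho_L\|\le3L\Gamma^2\sqrt\lambda$. Therefore
\[
|G_{\mathcal Q}(u,u^0)-G(u,u^0)|\le\|\tilde\rho_L\|+\|\rho_L\|+2\zeta\|\gamma_L\|_1\le5L\Gamma^2\sqrt\lambda=\alpha/8 .
\]
With \eqref{eq:FG}, this proves \eqref{eq:cov}.

\paragraph{Counting stages.} By \eqref{eq:cov}, a test that the algorithm adds is not covered. Since $\det(\Lambda+xx^\top)=(1+x^\top\Lambda^{-1}x)\det\Lambda$, adding it at least doubles $\prod_\ell\det(\Lambda_\ell/\lambda)$. This product is initially at least one. After $T$ additions it would be at least $2^T$ and at most $(1+(T+1)/\lambda)^{DL}$, contrary to the choice of $T$. So at some stage no test is added. \qed

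\subsection{Proof of Theorem~\ref{thm:up}(b)}

Represent task $m$ by the vector $(V^\pi_{\Mc_m}/H)_{\pi\in\Pi_0}$. A monomial of degree at most $M$ in these coordinates is the mean of a product of coins from at most $M$ episodes. So the pool averages of all such monomials can be estimated to any fixed accuracy from finitely many assignments.

These averages determine the multiset of the $M$ vectors. Indeed, suppose two multisets have the same averages, and choose a linear functional that is injective on their union. The two images have the same first $M$ power sums, so they coincide by Newton's identities.

The multisets of $M$ points in $[0,1]^{\Pi_0}$ form a compact space under the matching distance. The continuous injective map from multisets to averages thus has a uniformly continuous inverse. Hence, with enough assignments and with probability at least $1-\delta$, a multiset that best fits the estimates matches the true one within $\epsilon_0/H$ in every coordinate.

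The largest coordinate of the vector matched to $\Mc_m$, multiplied by $H$, then lies in $[V^*_{\Mc_m}-2\epsilon_0,V^*_{\Mc_m}+\epsilon_0]$. As $3\epsilon_0<c$, sorting by this coordinate recovers the order of the tasks. The policy that attains it is $3\epsilon_0$-optimal. \qed

\section{Proofs of Section~\ref{sec:low}}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:low}}

\paragraph{The tasks.} There are three states $s_0,s_+,s_-$. Let $\phi(s_+,\cdot)=e_2$ and $\phi(s_-,\cdot)=e_3$. The two actions at $s_0$ have features $(1,0,0)$ and $(\frac12,\frac14,\frac14)$. If $d>3$, pad with zeros. For $p\in[0,1]$, task $p$ has
\[
\mu_h=\big(p\delta_{s_+}+(1-p)\delta_{s_-},\ \delta_{s_+},\ \delta_{s_-}\big),\qquad\eta_1=0,\qquad\eta_h=e_2\ \ (h\ge2).
\]
Assumption~\ref{as:lin} holds. The two actions at $s_0$ have values $(H-1)p$ and $(H-1)(p/2+1/4)$. They tie at $p=1/2$, and the optimal value increases in $p$ with slope at least $H/4$. Under either action, an episode can be simulated from one coin of mean $p$.

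\paragraph{Two pools.} Fix $m\in[M]$ and let $W(x)=\prod_{j=1}^m(x-j)$. Choose $j_0\in[m]$ and $\sigma\in\{\pm1\}$ to minimize $|W(j_0+\sigma/4)|$, and put $\tau=W(j_0+\sigma/4)$. For each $j\in[m]$, the numbers $W(j-1/4)$ and $W(j+1/4)$ have opposite signs and absolute value at least $|\tau|$. So $W-\tau$ has a root $x'_j\in[j-1/4,j+1/4]$. These are all of its roots, and $x'_{j_0}=j_0+\sigma/4$.

Put $x'_j=j$ for $m<j\le M$, and $x_j=j$ for all $j\in[M]$. The polynomials $W$ and $W-\tau$ differ only in their constant terms. By Newton's identities, $(x_j)$ and $(x'_j)$ have the same power sums of every order less than $m$. With $\omega=9c/H$, define two pools by
\[
p_j=\tfrac12+\omega(x_j-j_0-\sigma/8),\qquad p'_j=\tfrac12+\omega(x'_j-j_0-\sigma/8).
\]
All these numbers lie in $[1/4,3/4]$ because $M\omega\le1/4$. In each pool, consecutive numbers differ by at least $\omega/2$. Consecutive optimal values therefore differ by at least $H\omega/8>c$, and both pools are admissible.

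The numbers $p_{j_0}$ and $p'_{j_0}$ lie on opposite sides of $1/2$, at distance $\omega/8$ from it. Task $j_0$ thus has different optimal actions in the two pools, and the wrong action loses $(H-1)\omega/16>c/4$. Any policy plays the wrong action with probability at least $1/2$ in one of the pools, and there it loses more than $c/8$. So no table is correct for both pools.

\paragraph{Indistinguishability.} Let $Q$ and $Q'$ be the laws of $K$ coins whose common mean is drawn uniformly from the first pool and from the second. Any $(n,K)$-protocol, however adaptive, can be simulated from $n$ independent draws of $Q$ or $Q'$. Success on both pools therefore requires
\begin{equation}\label{eq:lecam}
n\,\TV(Q,Q')\ge1/3 .
\end{equation}
Put $\nu_r=\frac1M\sum_j[(2p_j-1)^r-(2p'_j-1)^r]$. Then $\nu_r=0$ for $r<m$. Also $|\nu_r|\le2(2m\omega)^r$, since only the indices $j\le m$ contribute. Expanding the densities of $Q$ and $Q'$ in the Walsh basis of $\{0,1\}^K$ and using Cauchy--Schwarz gives
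\[
4\TV(Q,Q')^2\le\sum_{r=m}^K\binom Kr\nu_r^2 .
\]
If $K<M$, take $m=M$. The sum is then empty, which contradicts \eqref{eq:lecam}. Hence $K\ge M$.

In general $\binom Kr\le(eK/m)^r$ for $r\ge m$, and $4eKm\omega^2\le900m/Y$. If $m\le Y/1800$, summing the geometric series gives $\TV(Q,Q')^2\le2(900m/Y)^m$. By \eqref{eq:lecam},
\[
n\ge\frac15\Big(\frac Y{900m}\Big)^{m/2}.
\]
There are three cases.
\begin{itemize}
\item If $Y\ge1800M$, take $m=M$. Then $\log(Y/(900M))=\Omega(\log(1+Y/M))$.
\item If $1800\le Y<1800M$, take $m=\lfloor Y/1800\rfloor$. Then $n\ge\frac152^{Y/7200}$, and $Y\ge\Phi(K)$.
\item If $Y<1800$, then $\Phi(K)<1800$, and \eqref{eq:lecam} gives $n\ge1$.
\end{itemize}
In each case $n\ge C^{-1}e^{\Phi(K)/C}$. \qed

Adjacent tasks in these pools have means in $[1/4,3/4]$ that differ by at most $3\omega/2$. By Pinsker's inequality, the laws of their $K$ coins are within $O(\omega\sqrt K)=O(Y^{-1/2})$ in total variation. This proves the statement that follows Corollary~\ref{cor}.

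\subsection{Proof of Corollary~\ref{cor}}

For $b>0$, the inequality $\Phi(K)\le b\log N$ is equivalent to
\[
K\ge K_b:=\frac{H^2}{c^2M(N^{b/M}-1)} .
\]
Let $C_1$ be the constant of Theorem~\ref{thm:up}(a), and take $a=1/(2C_1)$, $\delta=1/3$ and $K=4M+\lceil K_a\rceil$. PairTest then uses at most $2\kappa^{C_1}\sqrt N\le N$ assignments. Giving each to a different agent proves the upper bound.

Conversely, let $K=K^*(N)$. A protocol with $K$ episodes per agent is an $(NK,K)$-protocol, so Theorem~\ref{thm:low} gives $K\ge M$ and $\Phi(K)\le C\log(CNK)$. If $K\le H^2/c^2$, then $K\le\kappa^2\le N$. Otherwise $\Phi(K)\le1$. In both cases $\Phi(K)\le a'\log N$ for an absolute constant $a'$. Thus $K\ge\max\{M,K_{a'}\}$, which proves the lower bound.

When $\log N\le M$, convexity gives $b\log N\le M(N^{b/M}-1)\le(e^b-1)\log N$. Also $M\le4H^2/(c^2M)\le4H^2/(c^2\log N)$. Both bounds are then $\Theta(H^2/(c^2\log N))$. The last claim follows from $K^*(N)\ge M$ and Theorem~\ref{thm:up}(b). \qed

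\subsection{Proof of Theorem~\ref{thm:weak}}

Use the states $s_0,s_+,s_-$ and the rewards from the proof of Theorem~\ref{thm:low}, and put $\omega=3c/H\le1/4$. Two feature coordinates, with basis vectors $e_+$ and $e_-$, lead to $s_+$ and $s_-$ and are the features of those states. The other $2r$ coordinates are indexed by $(i,b)\in[r]\times\{\pm1\}$. In task $\sigma\in\{\pm1\}^r$, coordinate $(i,b)$ leads to $s_+$ with probability $\frac12+b\sigma_i\omega$, and otherwise to $s_-$. There are two kinds of action at $s_0$:
\begin{itemize}
\item Probe $i\in[r]$ has feature $\frac12(e_{(i,1)}+e_-)$ and value $(H-1)(\frac14+\sigma_i\omega/2)$.
\item Guess $g\in\{\pm1\}^r$ has feature $\frac1r\sum_ie_{(i,g_i)}$ and value $(H-1)(\frac12+\omega\ip g\sigma/r)$.
\end{itemize}
Any two tasks differ by $(H-1)\omega>c$ under some probe. In task $\sigma$, every action other than the guess $\sigma$ loses at least $2(H-1)\omega/r\ge3c/r$. An $\epsilon$-optimal policy must therefore guess $\sigma$ with probability at least $2/3$, so no policy serves two tasks.

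Let one pool consist of the $M$ tasks with $\prod_i\sigma_i=1$, and the other of the remaining $M$ tasks. No list of $M$ policies serves both pools. An assignment can be simulated from $K$ coins of mean $\frac12+\sigma_i\omega$ for each $i\in[r]$. Let $U_\pm$ be the law of $K$ coins of mean $\frac12\pm\omega$. Under the two pools, the laws of all $rK$ coins differ by the signed measure $2^{1-r}(U_+-U_-)^{\otimes r}$. Their total variation distance is therefore $\TV(U_+,U_-)^r$.

The Kullback--Leibler divergence between single coins is at most $4\omega^2/(\frac14-\omega^2)\le64\omega^2/3$. Pinsker's inequality gives $\TV(U_+,U_-)^2\le32K\omega^2/3=96/Y$. The theorem now follows as in \eqref{eq:lecam}. \qed

\section{Auxiliary lemma}

\begin{lemma}\label{lem:coin}
For $p,q\in[0,1]$ and $n\ge1$, there is a function $b:\{0,\dots,n\}\to[-1,1]$ with mean zero under $\mathrm{Bin}(n,q)$ and mean at least $\max\{|p-q|,\ 1-e^{-n(p-q)^2/2}\}$ under $\mathrm{Bin}(n,p)$.
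\end{lemma}

\begin{proof}
Write $P=\mathrm{Bin}(n,p)$ and $Q=\mathrm{Bin}(n,q)$. Let $S=\{j:P(j)>Q(j)\}$ and $b=\mathbf 1_S-Q(S)$. Then $b$ has mean zero under $Q$ and mean $\TV(P,Q)$ under $P$. The number of heads is a sufficient statistic, so $\TV(P,Q)$ is at least the distance $|p-q|$ for one coin. Moreover,
\[
1-\TV(P,Q)\le\sum_j\sqrt{P(j)Q(j)}=\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^n\le\big(1-(p-q)^2\big)^{n/2}.
\]
The last step is Cauchy--Schwarz for the vectors $(\sqrt p,\sqrt{1-q})$ and $(\sqrt q,\sqrt{1-p})$. The right side is at most $e^{-n(p-q)^2/2}$.
\end{proof}

\end{document}
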